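# A Rounding Proof of the Exponential Lower Bound for Outer Approximation

Claude

*Autonomous unpublished manuscript*

Hijazi, Bonami and Ouorou exhibited an infeasible convex program in $n$ binary variables, with one separable quadratic constraint, whose outer approximation stays feasible as long as it has fewer than $2^n$ linearization points. We give a simpler proof of this theorem. The linearization points are rounded, and one identity shows that every binary vector missed by the rounding is feasible. The same identity describes the feasible set of the relaxation exactly and explains why two points suffice in the extended formulation of this example. Finally, we show that the rounding rule also applies to arbitrary linear inequalities that are valid for the quadratic constraint.

*Key words:* Mixed-Integer Nonlinear Programming, Outer Approximation, Lower Bounds.

## 1 Introduction

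The *outer approximation* method of Duran and Grossmann (1986) solves a convex Mixed-Integer NonLinear Program (MINLP) through a sequence of mixed-integer linear programs (MILPs), in which the nonlinear constraints are replaced by linearizations at finitely many points. Hijazi et al. (2014) showed that a single Euclidean ball in $\mathbb{R}^n$ can force the method to use $2^n$ points. Their example has since served to motivate extended formulations (Vielma et al., 2017; Lubin et al., 2018).

The original proof is already short, and it rests on a lemma about pairs of vertices of the unit hypercube. By convexity, every linearization is valid for the ball. The segment joining any two distinct vertices meets the ball. An inequality violated at both ends of a segment is violated along the whole segment. Hence no linearization removes two vertices, and counting concludes. This is the simplest earlier proof that we know of, and it is the one given by Lubin et al. (2018). The same reasoning underlies the hiding sets of Kaibel and Weltge (2015), who credit the idea to Jeroslow (1975).

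In this note, we keep the counting step and replace the geometry by one identity: for this constraint, the linearization at $\mathbf p$ takes the value $\frac14-\|\mathbf x-\mathbf p\|^2$ at every binary vector $\mathbf x$. The proof needs no preliminary lemma, no validity argument and no pairs of vertices or segments. It also specifies a feasible point. The identity is Taylor's formula for a quadratic, and it is familiar from the paraboloid lifting of Voronoi diagrams (Edelsbrunner and Seidel, 1986). The example and the bounds are due to Hijazi et al. Our contribution is the argument, which we have not seen applied to this example.

Section 2 contains the theorem and its complete proof. The next two sections are complements on which that proof does not depend: Section 3 treats the extended formulation, and Section 4 treats inequalities other than linearizations.

Throughout, $n\ge 1$ and $\|\cdot\|$ is the Euclidean norm. The *rounding* of $\mathbf p\in\mathbb{R}^n$ is the binary vector whose $j$-th entry is $1$ if $p_j>\frac12$ and $0$ otherwise.

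## 2 Outer Approximation

Let $g:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, and consider the minimization of $\mathbf c^T\mathbf x$ over the binary vectors with $g(\mathbf x)\le 0$. A finite set $\mathcal P\subset\mathbb{R}^n$ of linearization points defines the MILP

$$
\begin{array}{lll}
\min & \mathbf c^T\mathbf x & \\
\text{s.t.} & g(\mathbf p)+\nabla g(\mathbf p)^T(\mathbf x-\mathbf p)\le 0, & \forall\,\mathbf p\in\mathcal P,\\
& \mathbf x\in\{0,1\}^n. &
\end{array}
\tag{OA($\mathcal P$)}
$$

The outer approximation decomposition algorithm starts with one point in $\mathcal P$ and adds one point each time it finds OA($\mathcal P$) feasible. On an infeasible instance, it stops only when OA($\mathcal P$) becomes infeasible.

**Example 1** (Hijazi et al., 2014). Let

$$
g(\mathbf x)=\sum_{j=1}^n\Big(x_j-\frac12\Big)^2-\frac{n-1}{4},
\qquad
B^n=\{\mathbf x\in\{0,1\}^n : g(\mathbf x)\le 0\}.
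$$

Every binary vector has $g(\mathbf x)=\frac n4-\frac{n-1}4=\frac14$, so $B^n$ is empty.

The following is Theorem 2.2 in the preprint version of their paper. It places no restriction on the location of the points of $\mathcal P$.

**Theorem 2.1.** *For the set $B^n$ and any $\mathcal P\subset\mathbb{R}^n$ with $|\mathcal P|<2^n$, the program OA($\mathcal P$) is feasible.*

*Proof.* Since $|\mathcal P|<2^n$, some $\mathbf x\in\{0,1\}^n$ is not the rounding of any point of $\mathcal P$. Each $\mathbf p\in\mathcal P$ then differs from $\mathbf x$ by at least $\frac12$ in some coordinate. As $g$ is quadratic with Hessian $2I$,

$$
g(\mathbf p)+\nabla g(\mathbf p)^T(\mathbf x-\mathbf p)\;=\;g(\mathbf x)-\|\mathbf x-\mathbf p\|^2\;=\;\frac14-\|\mathbf x-\mathbf p\|^2\;\le\;0. \tag{1}
$$

Thus $\mathbf x$ is feasible. $\square$

The $k$-th MILP of the algorithm has at most $k$ linearization points, so the algorithm solves at least $2^n$ MILPs on this example.

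The two equalities in (1) hold for every binary $\mathbf x$ and every $\mathbf p\in\mathbb{R}^n$. They therefore determine the whole feasible set. For nonempty $\mathcal P$, a binary vector $\mathbf x$ is feasible for OA($\mathcal P$) if and only if

$$
\min_{\mathbf p\in\mathcal P}\ \sum_{j=1}^n (x_j-p_j)^2\ \ge\ \frac14. \tag{2}
$$

In particular, $\mathcal P=\{0,1\}^n$ makes the program infeasible, so the bound $2^n$ is exact.

## 3 Univariate Extended Formulation

Following Tawarmalani and Sahinidis (2005), Hijazi et al. introduce one auxiliary variable for each square, and they show that two linearization points then suffice. This can be read from the same identity, applied one coordinate at a time.

**Example 1 (continued).** The extended formulation has variables $(\mathbf x,\mathbf z)\in\{0,1\}^n\times\mathbb{R}^n$ and constraints

$$
\Big(x_j-\frac12\Big)^2\le z_j\quad\forall j\in\{1,\dots,n\},
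\qquad
\sum_{j=1}^n z_j\le\frac{n-1}{4}.
$$

For binary $x_j$, the linearization of the $j$-th constraint at $p_j$ is equivalent to $\frac14-(x_j-p_j)^2\le z_j$. Given a finite nonempty set $\mathcal P$, the least admissible value of $z_j$ is thus $\frac14-\min_{\mathbf p\in\mathcal P}(x_j-p_j)^2$. Summing over $j$, we find that a binary vector $\mathbf x$ extends to a solution of the linearized system if and only if

$$
\sum_{j=1}^n\ \min_{\mathbf p\in\mathcal P}\,(x_j-p_j)^2\ \ge\ \frac14. \tag{3}
$$

Conditions (2) and (3) differ only in the order of the minimum and the sum. If $\mathcal P$ consists of a binary vector and its complement, every term of (3) vanishes, and the linearized system is infeasible.

## 4 Extension to arbitrary valid inequalities

The lemma of Hijazi et al. covers every linear inequality that is valid for the ball $\{\mathbf x\in\mathbb{R}^n: g(\mathbf x)\le0\}$ of Example 1, and Vielma et al. (2017) quote the bound in that form. Rounding reaches the same generality. The linearization at $\mathbf p$ has coefficients $2p_j-1$, so the rounding of $\mathbf p$ records which coefficients are positive. This rule makes sense for any inequality.

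**Proposition 4.1.** *Any system of fewer than $2^n$ inequalities $\boldsymbol\alpha^T\mathbf x\le\beta$, each valid for the ball of Example 1, has a solution in $\{0,1\}^n$.*

*Proof.* Assign to each inequality the binary vector whose $j$-th entry is $1$ exactly when $\alpha_j>0$, and choose a binary vector $\mathbf x$ that is assigned to none of them. For each inequality, there is then an index $j$ with $\alpha_j(x_j-\frac12)\le0$. Replacing $x_j$ by $\frac12$ gives a point $\mathbf x'$ with $g(\mathbf x')=0$, so $\boldsymbol\alpha^T\mathbf x\le\boldsymbol\alpha^T\mathbf x'\le\beta$. $\square$

The proof uses validity only at the midpoints of the edges of the hypercube. The proposition therefore remains true when the ball is replaced by any set containing these midpoints.

## 5 Conclusion

On the example of Hijazi et al., a linearization removes exactly the binary vectors at distance less than $\frac12$ from the point where it is taken. Rounding turns this fact into the $2^n$ lower bound. Applied to each coordinate separately, the same computation shows that the extended formulation exchanges a minimum and a sum, which accounts for the drop from $2^n$ linearization points to two.
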